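# Why should gradient descent find an autoencoder that works?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A closed $k$-dimensional manifold cannot pass through a $k$-dimensional bottleneck without being torn. Kvalheim and Sontag showed that some autoencoder confines the resulting error to a set of small measure, and left open whether training finds one. We prove that a gradient method does so on every compact manifold. The method is noisy gradient descent on a finite training set, with latent noise and a slowly decreasing contractive penalty. If the decoder also outputs an error scale, then test error $\varepsilon$ is reached with a number of neurons, samples and steps polynomial in $1/\varepsilon$, and the degree does not depend on the ambient dimension. For the ordinary squared loss we prove convergence with exponential bounds. The proof shows that a poor reconstruction is unstable to a wave perturbation unless the penalty holds it in place. We also show that no encoder staying close to a generic initialization can succeed.

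## 1 Introduction

An **autoencoder** for a set $K\subseteq\mathbb R^n$ consists of a continuous **encoder** $F\colon\mathbb R^n\to\mathbb R^m$ and **decoder** $G\colon\mathbb R^m\to\mathbb R^n$ with $G(F(x))\approx x$ on $K$. Suppose that $K$ is a closed $k$-manifold and $m=k$. Uniformly accurate reconstruction is then impossible (Batson et al., 2021; Kvalheim and Sontag, 2024, Thm 2). It becomes possible once a suitable set of arbitrarily small measure is discarded (Kvalheim and Sontag, 2024, Thm 1).

That construction uses a Morse function to decide where to cut $K$. A training algorithm sees only samples and makes only local changes. Kvalheim and Sontag observed a network cutting open two linked circles on its own, and stressed that their existence theorem does not explain this. Nor would a theorem about training error. A generic linear encoder is injective on a finite sample, so the sample can be fitted without cutting anything, but such a fit cannot generalize (§3).

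We prove a theorem about the error of a trained network on the whole manifold. Its setting is as follows.

**Data.** Let $1\le k\le n$. The set $K$ lies in the unit ball of $\mathbb R^n$ and is a finite disjoint union of compact smooth submanifolds, possibly with boundary, of dimensions at most $k$. A data point $X$ has law $\nu$, with a smooth positive density relative to the intrinsic measure. The latent dimension $m\ge1$ is arbitrary, and $m=k$ is the case of main interest.

Let $d$ be the least dimension of a nonzero linear subspace $V$ such that
$$|(x-x')^\perp|\le\tfrac12|x-x'|\qquad(x,x'\in K),\tag{1}$$
where $\perp$ denotes the component orthogonal to $V$.

**Losses.** Fix a target accuracy $\varepsilon$ and put $\rho=\varepsilon^3$. The decoder network has an output $p$, which we score in one of two ways. For the **squared loss**, $p=G\in\mathbb R^n$ and $\ell(x,p)=|x-G|^2$.

For the **scaled loss**, $p=(p',p'')\in\mathbb R^n\times\mathbb R$ specifies an error scale $\gamma=1/(p''+\sqrt{1+|p|^2})$ and a reconstruction $G=\gamma p'$. We set
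$$\begin{aligned}\ell(x,p)&=\frac{|x-G|^2+\rho^2}{\gamma}+\gamma\\&=(1+|x|^2+\rho^2)\sqrt{1+|p|^2}-2x\cdot p'-(1-|x|^2-\rho^2)p''.\end{aligned}\tag{2}$$
This is least squares with a concomitant scale (Huber, 1981), and it satisfies $\ell\ge2|x-G|$. Both losses are convex in $p$.

**Networks.** We take
$$F_\theta(x)=A\begin{pmatrix}\varphi(x)\\ \tilde\varphi_\omega(x)\end{pmatrix},\qquad p_\theta(y)=B\begin{pmatrix}\chi(y)\\ \tilde\chi_\omega(y)\end{pmatrix},\qquad\theta=(A,B,\omega).$$
Here $\tilde\varphi_\omega,\tilde\chi_\omega$ are the last hidden layers of arbitrary $\tanh$ networks, possibly empty, whose architectures do not depend on $\varepsilon$. The **Fourier layers** $\varphi,\chi$ are lists of frozen units $\beta\cos(\xi_i\cdot x+b_i)$, with gain $\beta$ and frequencies $\xi_i$. They are chosen without looking at the data (Lemma 2). All of $\theta$ is trained.

**Training.** Let $Z\sim\mathcal N(0,I_m)$ be independent of $X$. Write $|\cdot|$ for Euclidean and Hilbert–Schmidt norms, and put $\|F\|^2=\mathbb E(|F(X)|^2+|DF(X)|^2)$. Define
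$$R(\theta)=\mathbb E\,\ell\big(X,p_\theta(F_\theta(X)+Z)\big),\qquad P(\theta)=\|F_\theta\|^2+|\theta|^2,\qquad J_\lambda=R+\lambda P.$$
The noise and the term $|F|^2$ are those of a variational autoencoder with fixed variance (Kingma and Welling, 2014). The term $|DF|^2$ is the contractive penalty of Rifai et al. (2011).

Let $\hat J_\lambda$ be the empirical version of $J_\lambda$ on $N$ independent copies of $(X,Z)$. With independent standard Gaussian vectors $\zeta_t$, the algorithm is
$$\theta_{t+1}=\theta_t-\alpha\nabla\hat J_{\lambda_t}(\theta_t)+\sigma\zeta_t,\qquad\lambda_t=\varepsilon^9(1-\kappa)^{\lfloor t/T\rfloor},\qquad 0\le t<t_*.\tag{3}$$

**Theorem 1.** Put $L=1/\varepsilon$ for the scaled loss and $L=e^{1/\varepsilon}$ for the squared loss. There is an exponent $a$, depending only on $k,m,d$ and the depths of the $\tanh$ networks, with the following property. For all sufficiently small $\varepsilon$, one can choose the Fourier layers and the parameters in (3), with the widths, $N$ and $t_*$ at most $L^a$, so that
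$$\mathbb P\big(R(\theta_{t_*})\le\varepsilon\big)\ge1-\varepsilon$$
for every initialization $\theta_0$ that is independent of the training set and satisfies $J_{\lambda_0}(\theta_0)\le1/\varepsilon$.

The condition on $\theta_0$ holds, for example, if $A=B=0$ and $|\omega|\le1/\varepsilon$. Latent noise is needed only during training.

**Corollary 1.** Let $\varepsilon',\delta>0$ be small. Train with the scaled loss and $\varepsilon=\varepsilon'\delta^2$, and then add a single draw of $Z$ to the encoder as a fixed bias. With probability at least $1-\delta$, the resulting smooth maps satisfy
$$|G(F(x))-x|<\varepsilon'\qquad(x\in K\setminus K_0)$$
for a closed set $K_0$ with $\nu(K_0)<\delta$. The numbers of neurons, samples and steps are polynomial in $1/\varepsilon'$ and $1/\delta$.

*Proof.* If $R\le\varepsilon$, the mean of $|G(F(X))-X|$ over $X$ and the bias is at most $\varepsilon'\delta^2/2$. Apply Markov's inequality first to the bias and then to $X$. ∎

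**Remark 1.** The number $d$ is at most the size of a $\frac12$-net of the unit chords of $K$, since the span of such a net satisfies (1). For closed manifolds this size is bounded in terms of dimension, volume and reach (Eftekhari and Wakin, 2015). How small $\varepsilon$ must be does depend on $K,\nu,n,m$ and the $\tanh$ networks.

**Remark 2.** The existence theorem of Kvalheim and Sontag also keeps each component of $K$ connected after $K_0$ is removed, controls $K_0\cap\partial K$, and avoids a prescribed finite set. We do not claim these properties for the trained network. Connectedness already fails in one of their training runs.

We prove Theorem 1 in §2. In §3 we show that the encoder must both change shape and grow. Earlier work and open questions are discussed in §4. The appendix proves two lemmas of a more standard kind.

## 2 Proof of Theorem 1

Suppose that the encoder sends distant parts of $K$ to the same latent region, as a projection of a circle does. Perturb the encoder by a latent wave whose phase depends on the reconstruction error. The overlapping parts then concentrate in different stripes, and a matching wave in the decoder begins to tell them apart. Lemma 1 shows that this direction has negative curvature, up to a term that measures sensitivity to the latent noise.

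At a stationary point, that sensitivity is controlled by the penalty. Elliptic regularity shows that the waves can be represented by the given finite networks. Together these facts imply that descent can stall only where the penalty makes up a definite share of the objective (Theorem 2). At such a point, lowering $\lambda$ lowers the objective at a definite rate.

Constants $C,c>0$ may depend on $K,\nu,n,m$ and the $\tanh$ architectures. The notation $\operatorname{poly}(x)$ means $Cx^a$, with $a$ depending only on $k,m$ and the depths. We always take $\varepsilon$ sufficiently small.

Fix a smooth encoder $F$, and put $Y=F(X)+Z$. Consider the risk along a line $(F+su,p+sh)$, where $u=u(X)$ and $h=h(Y)$. Differentiating the Gaussian density of $Y$ given $X$ shows that the first variation in $u$ is $\mathbb E[\ell\,Z\cdot u]$, and that the second variation is
$$\mathcal H_p(u,h)=\mathbb E\big[\ell\,((Z\cdot u)^2-|u|^2)\big]+2\,\mathbb E\big[(\nabla_p\ell\cdot h)(Z\cdot u)\big]+\mathbb E\big[\nabla_p^2\ell(h,h)\big].\tag{4}$$

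Let $p_*(y)$ minimize $\mathbb E[\ell(X,p)\mid Y=y]$. It is given by $G_*(y)=\mathbb E[X\mid Y=y]$ and, for the scaled loss, by
$$\gamma_*(y)^2=\mathbb E\big[|X-G_*(y)|^2\mid Y=y\big]+\rho^2.$$
Write $\ell_*(x,y)=\ell(x,p_*(y))$, $R_*=\mathbb E\ell_*$ and $r=x-G_*(y)$. We define a matrix $\Gamma(y)$, a gradient $g=\Gamma^\top\nabla_p\ell(x,p_*)$, a normalized gradient $\hat g$ and a number $Q$ as follows.

| loss | $\Gamma$ | $g(x,y)$ | $\hat g$ | $Q$ |
|---|---|---|---|---|
| squared | $I$ | $-2r$ | $g/4$ | $2$ |
| scaled | $\gamma_*\,\partial p/\partial(G,\gamma)$ | $(-2r,\ 2\gamma_*-\ell_*)$ | $g/\ell_*$ | $R_*$ |

For the scaled loss, $|g|^2=\ell_*^2-4\rho^2$. Thus $|\hat g|\le1$ for $x\in K$ in both cases.

The conditional scaled loss equals $(\gamma_*^2+|G-G_*|^2)/\gamma+\gamma$. Its minimum is $2\gamma_*$, and its Hessian in $(G,\gamma)$ at the minimum is $(2/\gamma_*)I$. Consequently
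$$\mathbb E\big[\nabla_p^2\ell(\Gamma w,\Gamma w)\mid Y\big]=\begin{cases}2|w|^2&\text{(squared)},\\ \mathbb E[\ell_*\mid Y]\,|w|^2&\text{(scaled)}.\end{cases}\tag{5}$$

Since $\mathbb E[\nabla_p\ell(X,p_*(Y))\mid Y]=0$, Gaussian integration by parts gives
$$S_j:=\mathbb E[\ell_*(Z_j^2-1)]=\mathbb E[\partial_{y_j}^2\ell_*]=\mathbb E[\nabla_p^2\ell(\partial_jp_*,\partial_jp_*)]\ge0.$$
We call $S=\sum_jS_j$ the **noise sensitivity**. By (5),
$$S=2\,\mathbb E|DG_*|^2\quad\text{(squared)},\qquad S=\mathbb E\big[\ell_*\,|D(G_*,\gamma_*)|^2/\gamma_*^2\big]\quad\text{(scaled)}.\tag{6}$$

We also need bounds on the optimal decoder. For bounded $f$ we have $\nabla_y\mathbb E[f(X)\mid Y=y]=-\operatorname{Cov}(f(X),Z\mid Y=y)$. Moreover $\mathbb E[|Z|^2\mid Y=y]\le\mathbb E|y-F(X)|^2$, because conditioning reweights $\nu$ by a decreasing function of $|y-F(x)|$. For the scaled loss, $p=(G/\gamma,\,(1-|G|^2-\gamma^2)/(2\gamma))$ and $\rho\le\gamma_*\le2$. Hence, in both cases, $|p_*|+|\Gamma|\le\operatorname{poly}(1/\rho)$ and
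$$|Dp_*(y)|+|D\Gamma(y)|\le\operatorname{poly}(1/\rho)\,\mathbb E\big[|Z|\mid Y=y\big]\le\operatorname{poly}(1/\rho)\,(|y|+\|F\|).\tag{7}$$

We can now define the waves. Let $\Pi$ be the orthogonal projection onto $V$ for the squared loss, and onto $V\times\mathbb R$ for the scaled loss. Let $w$ be a standard Gaussian vector in the range of $\Pi$, and let $\vartheta$ be an independent uniform phase. Put $\bar g(x,z)=\mathbb E_Z\,\hat g(x,z+Z)$ and
$$\begin{aligned}u(x)&=e_1\cos\big(F_1(x)+\vartheta+w\cdot\bar g(x,F(x))\big),\\ h(y)&=-t\cos(y_1+\vartheta)\,\Gamma(y)w,\qquad t=\frac{R_*}{16(d+1)Q}\le1.\end{aligned}\tag{8}$$

**Lemma 1.** If $R_*\ge8\rho$ and $QS\le10^{-6}R_*^2$, then
$$\mathbb E_{w,\vartheta}\,\mathcal H_{p_*}(u,h)\le\frac S2-\frac{R_*^2}{512(d+1)Q},\qquad\mathbb E_{w,\vartheta}\|u\|^2\le2\|F\|^2+\frac C{\rho^2}.$$

*Proof.* **Step 1 (averaging).** Abbreviate $\bar g(X,F(X))$ to $\bar g$. The product of the two cosines in (8) has $\vartheta$-average $\frac12\cos(Z_1-w\cdot\bar g)$. Also
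$$\mathbb E_w[(g\cdot w)\cos(Z_1-w\cdot\bar g)]=(g\cdot\Pi\bar g)\,e^{-|\Pi\bar g|^2/2}\sin Z_1.$$
Using (4) and (5), we obtain
$$\mathbb E_{w,\vartheta}\mathcal H_{p_*}(u,h)\le\frac{S_1}2-t\,\mathcal I+\frac{t^2(d+1)Q}2,\tag{9}$$
where $\mathcal I=\mathbb E\big[(g\cdot\Pi\bar g)\,e^{-|\Pi\bar g|^2/2}Z_1\sin Z_1\big]$. The first assertion will follow from $\mathcal I\ge R_*/16$.

**Step 2 (the cross term).** Pisier's inequality (1986, Thm 2.2) implies that a smooth function $f$ of a standard Gaussian vector, with values in a Euclidean space, satisfies
$$\mathbb E|f-\mathbb Ef|\le\tfrac\pi2\,\mathbb E|Df|\le2\,\mathbb E|Df|.$$
Fix $X=x$. Then $\bar g=\mathbb E_Z\hat g$ is a constant vector of norm at most one. Put $f=g\cdot\Pi\bar g$ and $\tau=\mathbb E_Z|D_yg|$. Integration by parts and $\mathbb E\cos Z_1=e^{-1/2}$ give
$$\mathbb E_Z[fZ_1\sin Z_1]=\mathbb E_Z[f\cos Z_1]+\mathbb E_Z[\partial_1f\,\sin Z_1]\ge e^{-1/2}\,\mathbb E_Zf-3\tau.$$
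Furthermore,
$$\mathbb E_Zf=\mathbb E_Z[g\cdot\Pi\hat g]-\mathbb E_Z[(g-\mathbb E_Zg)\cdot\Pi\hat g]\ge\mathbb E_Z[g\cdot\Pi\hat g]-2\tau.$$
We have $g\cdot\Pi\hat g\ge0$ and $e^{-1/2}\le e^{-|\Pi\bar g|^2/2}\le1$. Averaging over $x$ therefore yields
$$\mathcal I\ge e^{-1}\,\mathbb E[g\cdot\Pi\hat g]-5\,\mathbb E|D_yg|.\tag{10}$$

**Step 3 (the two terms of (10)).** Applying (1) to two conditionally independent copies of $X$ gives $\mathbb E[|r^\perp|^2\mid Y]\le\frac14\mathbb E[|r|^2\mid Y]$. For the squared loss it follows that $\mathbb E[g\cdot\Pi\hat g]=\mathbb E|\Pi r|^2\ge\frac34R_*$. For the scaled loss, $\ell_*\ge\max(2\rho,\gamma_*)$, so
$$\mathbb E[g\cdot\Pi\hat g]=\mathbb E\,\frac{\ell_*^2-4\rho^2-4|r^\perp|^2}{\ell_*}\ge R_*-2\rho-\mathbb E\gamma_*=\frac{R_*}2-2\rho.$$
In both cases this term is at least $R_*/4$.

For the squared loss, $D_yg=2DG_*$. For the scaled loss, $|g|\le\ell_*$ gives $|\nabla_y\ell_*|\le\ell_*|D(G_*,\gamma_*)|/\gamma_*$, and hence $|D_yg|\le3\ell_*|D(G_*,\gamma_*)|/\gamma_*$. In both cases, (6) and Cauchy–Schwarz give $\mathbb E|D_yg|\le3\sqrt{QS}$. Thus
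$$\mathcal I\ge\Big(\frac1{4e}-0.015\Big)R_*\ge\frac{R_*}{16}.$$

**Step 4 (the norm of $u$).** For $x\in K$, the matrix $D_z\bar g=\mathbb E_Z[\hat gZ^\top]$ has operator norm at most one. For the scaled loss,
$$\hat g=\frac{(-2\gamma_*r,\ \gamma_*^2-|r|^2-\rho^2)}{|r|^2+\rho^2+\gamma_*^2}$$
is homogeneous of degree zero in $(r,\gamma_*,\rho)$. Its $x$-derivatives of orders $j=1,2$ are therefore bounded by $C\rho^{-j}$. The same bounds are immediate for the squared loss. Finally,
$$\mathbb E_{w,\vartheta}\|u\|^2=\tfrac12\Big(1+\mathbb E|\nabla F_1|^2+\mathbb E\big|\Pi(D_x\bar g+D_z\bar g\,DF)\big|^2\Big),$$
which gives the second assertion. ∎

To realize the waves in a network we use the following approximation lemma, proved in Appendix A.

**Lemma 2.** For small $\delta>0$ there are Fourier layers $\varphi$ and $\chi$, with widths, gains and frequencies at most $\operatorname{poly}(1/\delta)$, having these properties.

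(a) The layer $\varphi$ is random. With probability at least $1-\delta$, the frequency bound holds and every $f$ with $\|f\|_{C^2(\mathbb R^n)}\le1$ has a coefficient vector $v$ with $|v|\le\delta$ and $\|v\cdot\varphi-f\|\le\delta$.

(b) Every $f\in C^1(\mathbb R^m)$ with $|f|\le1$ and $|\nabla f(y)|\le1+|y|$ has a coefficient vector $v$ with $|v|\le\delta$ and $\sup|v\cdot\chi|\le1$, such that every random vector $Y$ satisfies
$$\mathbb E|v\cdot\chi(Y)-f(Y)|^2\le\delta^2(1+4\,\mathbb E|Y|^2).$$

Lemma 2 does not apply directly to $u$. The wave is built from $F$, so it could oscillate faster than the network that computes $F$. Step 2 of the next proof rules this out at stationary points.

Call $\theta$ **$\eta$-stationary** for a function $f$ if $|\nabla f(\theta)|\le\eta$ and $\nabla^2f(\theta)\succeq-\eta I$. Put $\Psi(s)=s$ for the scaled loss and $\Psi(s)=\min(s,s^2)$ for the squared loss. Let $C_0=10^8$.

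**Theorem 2.** Let $\Lambda\ge\varepsilon^{-9}$. One can choose $\eta\ge1/\operatorname{poly}(\Lambda)$, and Fourier layers with widths, gains and frequencies at most $\operatorname{poly}(\Lambda)$, so that the following holds with probability at least $1-\varepsilon/3$. For every $\lambda\in[1/\Lambda,\varepsilon^9]$, every $\eta$-stationary point $\theta$ of $J_\lambda$ with $\varepsilon/4\le J_\lambda(\theta)\le4/\varepsilon$ satisfies
$$\lambda P(\theta)\ge\frac{\Psi(J_\lambda(\theta))}{C_0\,d}.\tag{11}$$

*Proof.* Write $F=F_\theta$, $p=p_\theta$ and $J=J_\lambda(\theta)$. The hypotheses give $\|F\|,|\theta|\le\Lambda$.

The parameters are chosen in this order. First take $\chi$ from Lemma 2 with accuracy $\delta_1$, a sufficiently high power of $1/\Lambda$. Below, the degree of any factor written $\operatorname{poly}(\Lambda)$ is independent of that choice. Next fix $M=\operatorname{poly}(1/\delta_1)\ge1/\delta_1$ that bounds $|p_*|$, and also $|p_\theta|$ whenever $|\theta|\le\Lambda$. Finally let $s$ be a sufficiently high power of $1/M$, and take $\varphi$ from Lemma 2 with accuracy $\eta=s^{2k+1}$. Coefficient matrices for the Fourier layers are padded with zeros on the $\tanh$ units.

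**Step 1 (the decoder is nearly optimal).** By (7) and Lemma 2(b), there is $B^\circ$ such that $|B^\circ|$ and the $L^2(Y)$ distance from $B^\circ\chi$ to $p_*$ are at most $\delta_1\operatorname{poly}(\Lambda)$. Since $J_\lambda$ is convex in $B$, replacing $B$ by $B^\circ$ lowers it by at most $\eta|B-B^\circ|$. Thus
$$R(\theta)\le R_*+\delta_1\operatorname{poly}(\Lambda).\tag{12}$$

For the squared loss, the conditional excess risk is $|p-p_*|^2$. For the scaled loss, (2) shows that the conditional Hessian is at least $c\rho^3I$ on the unit ball about $p_*$, because $|p_*|\le C/\rho$. By convexity, the conditional excess risk is then at least $c\rho^3\min(|p-p_*|^2,|p-p_*|)$.

Define
$$\mathcal E(y)=\sum_{i=0}^2\sup_{x\in K}\big|\nabla_p^i\ell(x,p(y))-\nabla_p^i\ell(x,p_*(y))\big|.$$
This is at most $C(|p-p_*|+|p-p_*|^2)$ for the squared loss and $C|p-p_*|$ for the scaled loss. In either case, $\mathbb E\,\mathcal E(Y)\le\delta_1^{1/2}\operatorname{poly}(\Lambda)$ and $\mathcal E\le CM^2$. Splitting at $|Z|^2=\delta_1^{-1/4}$ and using the Gaussian tail gives
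$$\mathbb E\big[\mathcal E(Y)(1+|Z|^2)\big]\le\delta_1^{1/4}\operatorname{poly}(\Lambda).\tag{13}$$

**Step 2 (functions of the code can be represented).** We claim that for every $U\colon\mathbb R^n\times\mathbb R^m\to\mathbb R^m$ with finite $C^2$ norm, there is $A'$ with
$$|A'|+\|A'\varphi-U(\cdot,F(\cdot))\|\le M^{-5}\|U\|_{C^2}.\tag{14}$$

Let $b(x)=\mathbb E_Z[\ell(x,p(F(x)+Z))Z]$, so that $|b|\le CM^2$. For $f\in H^1(K;\mathbb R^m)$, let $Df$ be the tangential derivative, extended by zero on normal vectors. This extends $\|\cdot\|$ and its inner product to such $f$.

Let $f$ minimize $\mathbb E[b\cdot f]+\lambda\|f\|^2$. Then $\mathbb E[b\cdot v]+2\lambda\langle f,v\rangle=0$ for all $v\in C^1(\mathbb R^n;\mathbb R^m)$. This is the weak Neumann problem
$$f-\Delta_\nu f=-b/(2\lambda)$$
for the $\nu$-weighted Laplacian. Its coefficients and the boundary are smooth, so $\|f\|_{H^2}\le C\|b/\lambda\|_{L^2}\le\operatorname{poly}(M)$ (Taylor, 2011, §5.7). By Sobolev embedding, $\|Df\|_{L^{2+2/k}}\le\operatorname{poly}(M)$ as well.

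Extend $f$ in $H^2$ slightly past $\partial K$ and mollify at scale $s$. Then extend it constantly along normal directions and multiply by a fixed cutoff. This gives $f_s\in C^2(\mathbb R^n;\mathbb R^m)$ with
$$\|f_s-f\|\le s\operatorname{poly}(M),\qquad\|f_s\|_{C^2}\le s^{-k}\operatorname{poly}(M).$$
Lemma 2(a) now supplies $A^\circ$ with $|A^\circ|+\|A^\circ\varphi-f\|\le s\operatorname{poly}(M)$.

The derivative of $J_\lambda$ in the direction $A-A^\circ$ is
$$2\lambda\langle F-f,\,F-A^\circ\varphi\rangle+2\lambda\,A\cdot(A-A^\circ)\ \ge\ \lambda\big(\|F-f\|^2-\|A^\circ\varphi-f\|^2-|A^\circ|^2\big).$$
It is also at most $\eta|A-A^\circ|$. Hence $\|F-f\|\le s\operatorname{poly}(M)$.

Normalize $\|U\|_{C^2}=1$. The values and first derivatives of $U(\cdot,F)$ and $U(\cdot,f_s)$ differ pointwise by at most
$$C\big(|F-f_s|+|DF-Df|+|Df_s-Df|+\min(1,|F-f_s|)\,|Df|\big).$$
Apply Hölder's inequality to the last product, with exponents $2k+2$ and $2+2/k$. It gives
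$$\|U(\cdot,F)-U(\cdot,f_s)\|\le s^{1/(k+1)}\operatorname{poly}(M).$$
The function $U(\cdot,f_s)$ has $C^2$ norm at most $s^{-2k}\operatorname{poly}(M)$. Lemma 2(a) approximates it with error and coefficient norm at most $s\operatorname{poly}(M)$. Our choice of $s$ gives (14).

**Step 3 (the penalty controls the noise sensitivity).** We test stationarity against a truncated dilation of the code. For $1\le\Lambda_1\le M$, choose a smooth $1$-Lipschitz map $W\colon\mathbb R^m\to\mathbb R^m$ that is the identity on $\{|z|\le\Lambda_1\}$ and has $\|W\|_{C^2}\le C\Lambda_1$. Then $\|W\circ F\|\le\|F\|$.

Use the gradient bound in the direction that (14) provides for $W\circ F$, and replace $p$ by $p_*$ using (13). The result is
$$\mathbb E[\ell_*\,Z\cdot W(F)]\ge-2\lambda\|F\|^2-\Lambda_1\delta_1^{1/4}\operatorname{poly}(\Lambda).$$
By integration by parts and $\mathbb E[\nabla_y\ell_*\mid Y]=0$, the left side equals $\mathbb E[\nabla_y\ell_*\cdot(W(F)-W(Y))]$.

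The vector $W(F)-W(Y)$ has norm at most $|Z|$. It equals $-Z$ unless $|F|+|Z|>\Lambda_1$, an event of probability at most $C\Lambda^2/\Lambda_1^2$. By the first bound in (7), $|\nabla_y\ell_*||Z|$ has $L^2$ norm at most $\operatorname{poly}(\Lambda)$. The left side thus differs from $-\mathbb E[\nabla_y\ell_*\cdot Z]=-S$ by at most $\operatorname{poly}(\Lambda)/\Lambda_1$. Fix $\Lambda_1$ as a sufficiently high power of $\Lambda$, and then take $\delta_1$ small enough. We obtain
$$S\le2\lambda\|F\|^2+\varepsilon^3.\tag{15}$$

**Step 4 (the waves cannot have much negative curvature).** Let $u,h$ be as in (8). Then $u=U(\cdot,F)$ with $\|U\|_{C^2}\le(1+|w|)^2\operatorname{poly}(\Lambda)$. Indeed, the $x$-derivatives of $\hat g$ were bounded in Step 4 of Lemma 1, and $z$-derivatives of $\bar g$ can be put on the Gaussian density.

Approximate $u$ by $u'=A'\varphi$ using (14). Approximate $h$ by $h'=B'\chi$ using (7) and Lemma 2(b), so that $\sup|h'|\le|w|\operatorname{poly}(\Lambda)$. The Hessian condition in the direction $(A',B',0)$ reads
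$$\mathcal H_p(u',h')+2\lambda\|u'\|^2\ge-(2\lambda+\eta)(|A'|^2+|B'|^2).$$

We make three replacements in turn. Replace $u'$ by $u$, using (14) and $|\ell|+|\nabla_p\ell|\le CM^2$. Replace $p$ by $p_*$, using (13) and the uniform bounds on $u$ and $h'$. Replace $h'$ by $h$, using the $L^2$ bound in Lemma 2(b) and the boundedness of $\nabla_p\ell$ and $\nabla_p^2\ell$ at $p_*$. The errors, together with the right side, total at most $(1+|w|)^4\delta_1^{1/4}\operatorname{poly}(\Lambda)$. Averaging gives
$$\mathbb E_{w,\vartheta}\big[\mathcal H_{p_*}(u,h)+2\lambda\|u\|^2\big]\ge-\varepsilon^3.\tag{16}$$

**Step 5 (conclusion).** If $\lambda P\ge J/2$, then (11) holds. Otherwise (12) gives $R_*\ge J/3\ge8\rho$, and so $R_*^2/Q\ge\Psi(J)/18$.

Either $R_*^2/Q<10^6S$, or Lemma 1 applies. In the second case, (16) and $\lambda/\rho^2\le\varepsilon^3$ give
$$\frac{R_*^2}{512(d+1)Q}\le\frac S2+4\lambda\|F\|^2+C\varepsilon^3.$$
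In both cases (15) yields
$$\Psi(J)/18\le2\cdot10^6\,d\,\lambda\|F\|^2+C\varepsilon^3.$$
Since $\Psi(J)\ge\varepsilon^2/16$, the last term is at most half the left side. This proves (11). ∎

The next lemma says that noisy descent makes progress from any point that is not approximately stationary. It is proved in Appendix B.

**Lemma 3.** Let $f\in C^3(\mathbb R^q)$ have second and third derivatives of operator norm at most $H$, and let $0<\eta\le1\le H$. Given $\sigma\in(0,1)$, put $T=1+\lceil(4H/\eta)\log(1/\sigma)\rceil$, and assume that $\sigma\le10^{-3}T^{-5}$. Consider the iteration
$$\theta_{t+1}=\theta_t-H^{-1}\nabla f(\theta_t)+\sigma\zeta_t.$$
With probability at least $1-(Tq+1)\sigma$, both of the following hold.

(a) $f(\theta_t)\le f(\theta_0)+T^2\sigma$ for all $t\le T$.

(b) If $\theta_0$ is not $\eta$-stationary, then $f(\theta_T)\le f(\theta_0)-1/(200T^3)$.

*Proof of Theorem 1.* **Step 1 (parameters).** Apply Theorem 2 with $\Lambda=\varepsilon^{-9}L^{50C_0d}$, and condition on the success of the Fourier layers.

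Let $\psi(\theta)\in[0,1]$ be a smooth cutoff, equal to one for $|\theta|\le\Lambda$ and to zero for $|\theta|\ge2\Lambda$. For $\lambda\in[1/\Lambda,\varepsilon^9]$ put
$$f_\lambda=\psi J_\lambda+(1-\psi)\Lambda,\qquad\hat f_\lambda=\psi\hat J_\lambda+(1-\psi)\Lambda.$$
Since $J_\lambda\ge|\theta|^2/\Lambda$, the inequality $f_\lambda(\theta)<\Lambda$ forces $|\theta|<\Lambda$, where the cutoff has no effect.

The number $q$ of weights is at most $\operatorname{poly}(\Lambda)$. By the chain rule, the derivatives of $f_\lambda$ of orders two and three are bounded by some $H=\operatorname{poly}(\Lambda)$. Likewise,
$$\mathbb E|\nabla\hat f_\lambda(\theta)-\nabla f_\lambda(\theta)|^2\le\operatorname{poly}(\Lambda)/N\quad\text{for each fixed }\theta.\tag{17}$$

Take $\alpha=1/H$ and $T$ as in Lemma 3, and set
$$\kappa=\frac{\varepsilon}{400T^3},\qquad j_*=\Big\lceil\frac{25C_0d\log L}\kappa\Big\rceil,\qquad t_*=j_*T.$$
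Then $\lambda^{(j)}:=\varepsilon^9(1-\kappa)^j\ge1/\Lambda$ for $j<j_*$. Since $T$ depends only logarithmically on $\sigma$, a sufficiently high power $\sigma$ of $1/\Lambda$ satisfies the hypothesis of Lemma 3 and also
$$T^2\sigma\le\frac{\kappa\,\Psi(\varepsilon/2)}{8C_0d},\qquad j_*(Tq+1)\sigma\le\frac\varepsilon3.$$

**Step 2 (descent with population gradients).** First run (3) with $f_\lambda$ in place of $\hat J_\lambda$. With probability at least $1-\varepsilon/3$, the conclusions of Lemma 3 hold in all $j_*$ blocks of length $T$. Assume that they do.

Let $I_j=J_{\lambda^{(j-1)}}(\theta_{jT})$ and $I_j'=J_{\lambda^{(j)}}(\theta_{jT})$. These are the values just before and just after $\lambda$ is lowered. They satisfy
$$I_j/2\le I_j'\le I_j-\kappa\lambda^{(j)}P(\theta_{jT}),\qquad I_0\le2/\varepsilon.$$

Suppose that $I_j\le2/\varepsilon$. By Lemma 3(a), block $j$ stays in $\{|\theta|<\Lambda\}$ and $I_{j+1}\le I_j'+T^2\sigma$. If also $I_j\ge\varepsilon/2$, we claim that
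$$I_{j+1}\le I_j-\frac{\kappa\,\Psi(I_j)}{8C_0d}.\tag{18}$$
When $\theta_{jT}$ is not $\eta$-stationary for $J_{\lambda^{(j)}}$, this follows from Lemma 3(b), because $\kappa\Psi(I_j)\le1/(200T^3)$. When it is $\eta$-stationary, Theorem 2 gives
$$\lambda^{(j)}P(\theta_{jT})\ge\frac{\Psi(I_j')}{C_0d}\ge\frac{\Psi(I_j)}{4C_0d},$$
and (18) follows from the choice of $\sigma$. By induction, $I_j\le2/\varepsilon$ throughout.

Each use of (18) lowers $\int_{\varepsilon/2}^{I_j}ds/\Psi(s)$ by at least $\kappa/(8C_0d)$. For either loss, this integral is initially at most $3\log L$. Hence $I_j<\varepsilon/2$ for some $j\le j_*$. From then on, $I_j\le\varepsilon/2+T^2\sigma\le\varepsilon$. The path therefore belongs to the set
$$\mathcal G=\big\{\,|\theta_t|<\Lambda\text{ for all }t\le t_*,\ \text{and }R(\theta_{t_*})\le\varepsilon\,\big\}.$$

**Step 3 (the finite training set).** Let $\mathbf P$ be the law of the path just analyzed. For a given training set, let $\hat{\mathbf P}$ be the law of the path driven by $\hat f_\lambda$. Both paths have Gaussian transitions with the same covariance, so
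$$\operatorname{KL}(\mathbf P\,\|\,\hat{\mathbf P})=\frac{\alpha^2}{2\sigma^2}\sum_{t<t_*}\mathbb E_{\mathbf P}\big|\nabla\hat f_{\lambda_t}(\theta_t)-\nabla f_{\lambda_t}(\theta_t)\big|^2.$$
The law $\mathbf P$ does not depend on the training set. By (17), the mean of this divergence over training sets is at most $t_*\operatorname{poly}(\Lambda)/(\sigma^2N)$.

For a suitable $N=\operatorname{poly}(\Lambda)$, Pinsker's inequality bounds the mean total variation distance by $\varepsilon/3$. On $\mathcal G$, the path driven by $\hat f_\lambda$ is the path of (3). The three failure probabilities sum to at most $\varepsilon$, and all sizes are at most $\operatorname{poly}(\Lambda)\le L^a$. ∎

## 3 Theorem 1 cannot be proved by staying near the initialization

Many convergence proofs for wide networks show that the hidden representation barely moves. Part (a) below excludes this for the bottleneck when $m=k$. Part (b) shows that the encoder must also grow polynomially.

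**Theorem 3.** Let $K$ be a closed $k$-manifold.

(a) Let $F_0\colon K\to\mathbb R^k$ be smooth, with rank $k$ at some point. There are $c>0$ and a $C^1$ neighborhood of $F_0$ in which every encoder $F$ satisfies $\mathbb E|G(F(X))-X|\ge c$ for all Borel maps $G$.

(b) For any $m$, if $\mathbb E|G(F(X)+Z)-X|\le\varepsilon$, then $1+\|F\|\ge c\,\varepsilon^{-k/m}$.

*Proof.* (a) The image of $F_0$ contains an open set, so by Sard's theorem it contains a regular value. The mod 2 degree of $F_0$ is zero, so this value has at least two preimages.

By the inverse function theorem, there is a ball $O$ about this value on which every $F$ sufficiently $C^1$-close to $F_0$ has two inverse branches $x_1(y),x_2(y)$. Their images are a fixed distance apart, and their Jacobians are uniformly bounded below. Hence
$$\mathbb E|G(F(X))-X|\ge c\int_O\big(|G(y)-x_1(y)|+|G(y)-x_2(y)|\big)\,dy\ge c\int_O|x_1(y)-x_2(y)|\,dy.$$

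(b) With probability at least $\frac12$, both $|G(Y)-X|\le4\varepsilon$ and $|Y|\le2(\|F\|+\sqrt m)$. The density of $Y$ given $X$ is at most one. A ball of radius $4\varepsilon$ has $\nu$-measure at most $C\varepsilon^k$. Thus $\frac12\le C(1+\|F\|)^m\varepsilon^k$. ∎

**Remark 3.** Since $G$ is arbitrary, the bound in (a) survives rescaling $F$ and adding latent noise. It holds however well the training set is fitted.

**Remark 4.** For the scaled loss, the descent in §2 ends with $\|F\|^2\le\varepsilon\Lambda$, so $\|F\|\le\varepsilon^{-C_1d}$ with $C_1$ absolute. For a round $k$-sphere and $m=1$ we have $d=k+1$. Part (b) then shows that this exponent is optimal up to the absolute constant.

## 4 Discussion

Theorem 1 turns the approximate reconstruction guarantee of Kvalheim and Sontag (2024), refined in their 2025 paper, into a guarantee about training. The algorithm is given no charts, cuts or other topological information. We know of no earlier result bounding the test error of a gradient-trained autoencoder on general manifolds at their intrinsic dimension.

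The landscape of linear autoencoders is well understood (Baldi and Hornik, 1989; Kunin et al., 2019). Refinetti and Goldt (2022) and Shevchenko et al. (2023) analyze shallow nonlinear models on Gaussian-type data. Littwin et al. (2021) and Das et al. (2026) study infinite-width limits with a finite bottleneck. The closest training guarantee is that of Lee, Braun and Imaizumi (2026), who prove optimal denoising for a polynomial curve and for a sphere. Their encoder is linear, and their bottleneck has the dimension of a subspace containing the data, so no tear is needed.

Several ideas in the proof have precedents. Duchamp and Stuetzle (1996) showed that planar principal curves are saddle points, and Gerber (2021) studied this phenomenon for autoencoders. Ritter and Schulten (1988) found wave instabilities in self-organizing maps. Lemma 1 gives an instability estimate that is uniform over all smooth encoders. Following such instabilities while a parameter is lowered is the principle of deterministic annealing (Rose, 1998), and our use of $\lambda P=\partial J_\lambda/\partial\log\lambda$ resembles the monotonicity trick of Struwe (1988). Comparing noisy gradient paths by relative entropy is also established practice (Raginsky et al., 2017).

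Three questions remain. We do not know whether the squared loss admits a polynomial bound; our argument loses it because (11) is quadratic in that case. We do not know whether the annealing, the contractive term or the frozen units can be removed, and our exponents are far too large for practical use. Finally, it remains open whether some local training rule also keeps the well-reconstructed set connected.

## A Appendix: Proof of Lemma 2

(a) Put $h=\delta^2$, and let $\mathcal T$ be the $h^{1-1/(2n)}$-neighborhood of $K$. Let $\mu_h$ be Lebesgue measure on $\mathcal T$ multiplied by $(2\pi h^2)^{-n/2}$. An $s$-neighborhood of $K$ has volume at most $Cs^{n-k}$, so $\mu_h$ has mass at most $Ch^{-k-1}$.

Write $\mathcal K(x,y)=e^{-|x-y|^2/(2h^2)}$. On $K$, the function $\int\mathcal K(\cdot,y)f(y)\,d\mu_h(y)$ and its gradient differ from $f$ and $\nabla f$ by at most $Ch$. Indeed, this is true of the full Gaussian convolution, and the omitted tail is smaller than any power of $h$.

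Following Rahimi and Recht (2007), draw independent $\xi_i\sim\mathcal N(0,h^{-2}I_n)$ and uniform phases $b_i$ for $i\le N_1$. Then
$$\hat{\mathcal K}(x,y)=\frac2{N_1}\sum_i\cos(\xi_i\cdot x+b_i)\cos(\xi_i\cdot y+b_i)$$
is an unbiased estimate of $\mathcal K$, and $\mathbb E\|\hat{\mathcal K}(\cdot,y)-\mathcal K(\cdot,y)\|^2\le C/(h^2N_1)$.

For all admissible $f$ at once, replacing $\mathcal K$ by $\hat{\mathcal K}$ causes an error of at most $\int\|\hat{\mathcal K}(\cdot,y)-\mathcal K(\cdot,y)\|\,d\mu_h(y)$. The mean of this quantity is at most $Ch^{-k-2}N_1^{-1/2}$. Take $N_1$ to be a sufficiently high power of $1/\delta$. By Markov's inequality and the Gaussian tail, with probability at least $1-\delta$ this error is at most $\delta/2$ and all $|\xi_i|\le h^{-2}$.

The resulting coefficient vector has norm at most $Ch^{-k-1}/\beta$. A polynomial gain $\beta$ makes this at most $\delta$.

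(b) Multiply $f$ by a $1$-Lipschitz cutoff with values in $[0,1]$, equal to one on $\{|y|\le1/\delta\}$ and supported in $\{|y|<2/\delta\}$. Extend the product with period $4/\delta$ in each coordinate. The extension is bounded by one and is $C/\delta$-Lipschitz.

Its Fejér mean of order $N_2$ in each variable is bounded by one and has uniform error at most $C\delta^{-2}(\log N_2)/N_2$. This is at most $\delta$ for a polynomial $N_2$. Let $\chi$ list the sines and cosines involved, with a polynomial gain large enough that $|v|\le\delta$. The mean squared error is then at most $\delta^2+4\,\mathbb P(|Y|>1/\delta)$, and Markov's inequality finishes the proof. ∎

## B Appendix: Proof of Lemma 3

We use the coupling argument of Jin et al. (2017). Note that $T\ge H/\eta$. Outside an event of probability at most $Tq\sigma$, we have $|\sigma\zeta_t|^2\le\sigma$ for all $t<T$. Taylor's theorem then gives
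$$f(\theta_{t+1})\le f(\theta_t)-\frac{|\nabla f(\theta_t)|^2}{2H}+\frac{H\sigma}2.\tag{19}$$
This proves (a), and it proves (b) when $|\nabla f(\theta_0)|>\eta$.

Put $r=1/(4T)$. If $|\theta_t-\theta_0|>r$ for some $t\le T$, then
$$H^{-1}\sum_{t<T}|\nabla f(\theta_t)|\ge r-T\sqrt\sigma\ge r/2.$$
By Cauchy–Schwarz and (19), $f$ then drops by at least $1/(128T^3)-T^2\sigma\ge1/(200T^3)$.

It remains to show that the path stays within distance $r$ of $\theta_0$ with probability at most $\sigma$ when the least eigenvalue of $\nabla^2f(\theta_0)$ is below $-\eta$. Let $v$ be a corresponding unit eigenvector. The matrix $\mathcal A=I-H^{-1}\nabla^2f(\theta_0)$ is positive semidefinite. Its norm $\mu\ge1+\eta/H$ is attained at $v$, and $\mu^{T-1}\ge\sigma^{-2}$.

Fix all the noise except $s=\zeta_0\cdot v$. Suppose that two values $s,s'$ both give paths staying within distance $r$ of $\theta_0$. The difference $\Delta_t$ of these paths satisfies
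$$\Delta_1=\sigma(s-s')v,\qquad\Delta_{t+1}=(\mathcal A+E_t)\Delta_t,\qquad\|E_t\|_{\rm op}\le r.$$
Expanding the product gives
$$|\Delta_T-\mathcal A^{T-1}\Delta_1|\le\big((\mu+r)^{T-1}-\mu^{T-1}\big)|\Delta_1|\le\tfrac12\mu^{T-1}|\Delta_1|.$$
Thus $2r\ge|\Delta_T|\ge|s-s'|/(2\sigma)$. All such values of $s$ lie in an interval of length at most $\sigma$, which has Gaussian probability at most $\sigma$. ∎
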